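# A THRESHOLD FOR PARTIAL UPDATING IN THE LONG-STEP PATH-FOLLOWING ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier algorithm of den Hertog, Roos, and Vial multiplies the barrier parameter by $1-\theta$, recenters by safeguarded linesearches, and updates an entry of its scaling matrix only when that entry is off by a fixed factor. We determine how the number of updates depends on $\theta$. Let $n^{-1/2}\le\theta\le\bar\theta<1$. Over problems with $n$ variables and real data, the worst-case number of updates made while the barrier parameter falls by a sufficiently large fixed factor is $\Theta(n+\theta^2n^{3/2})$. The previous bound was $O(\theta n^{3/2})$. In particular, the $O(n^3L)$ complexity known for $\theta\approx n^{-1/2}$ persists up to $\theta\approx n^{-1/4}$. The results also hold for an exact linesearch with no safeguard.

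**Key words.** linear programming, interior point method, logarithmic barrier function, partial updating, exact linesearch, lower bound

**AMS(MOS) subject classification.** 90C05

## 1. Introduction.

Partial updating, due to Karmarkar [10], replaces the iterate in the Newton system by a working copy whose coordinates are corrected only when necessary. Each correction is a rank-one modification and costs $O(n^2)$ operations. Gonzaga [7] and Vaidya [15] obtained $O(n^3L)$ short-step algorithms in this way. To combine partial updating with linesearches, Anstreicher [1] imposed a Goldstein–Armijo safeguard. Potential reduction algorithms of complexity $O(n^3L)$ were given by Anstreicher and Bosch [3] and by Mizuno [11].

Den Hertog, Roos, and Vial [6] applied the safeguard to the classical barrier method of [13] and [8], in which the barrier parameter is repeatedly multiplied by $1-\theta$. For $\theta\ge n^{-1/2}$ they bound the number of coordinate updates by $O(\theta n^{3/2}L)$. This term dominates the work, and it grows as soon as $\theta$ exceeds the short-step value.

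We ask how many updates a given $\theta$ really costs. Per fixed-factor decrease of the barrier parameter, the answer is
$$\Theta(n+\theta^2n^{3/2}).$$
Thus $\theta$ can be raised to $n^{-1/4}$, and no further, without changing the order of the number of updates. At that value the complexity bound drops from $O(n^{3.25}L)$ to $O(n^3L)$. The safeguard turns out to be unnecessary.

The upper bound refines the count of truncated logarithmic changes in [1] and [6]. It uses the fact that few coordinates can be far from the current center. For pairs of central points, facts of this kind are known; see [12, Chap. 8] and [9].

For the lower bound we show that a block of $\Omega(\theta^2n)$ variables can be made to follow *any* bounded sequence of short steps, although every outer iteration begins and ends exactly on the central path. Choosing the iterates first and the problem afterwards is a familiar device in nonlinear programming (e.g., [4]). Here the function is fixed, and only a subspace and a cost vector can be chosen. The published lower bounds for long-step methods that we know of, such as that of Todd and Ye [14], count iterations rather than updates.

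Our examples have real coefficients and cover a fixed-factor decrease of the barrier parameter, so we do not show that the factor $L$ is attained simultaneously. The results concern the algorithm of [6]. Other algorithms are faster, by a logarithmic factor without fast matrix multiplication [2] and by a polynomial factor with it [5], [9].

Section 2 collects properties of the barrier function and §3 states the algorithm. The upper bound is proved in §4. In §5 we construct trial sequences, and in §6 we show that one of them is a run of the algorithm.

**Notation.** Products and quotients of vectors are taken by coordinates, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. We put $\psi(u)=u-1-\ln u$. The letter $C$ and the symbols $O,\Omega,\Theta,\asymp$ refer to constants that depend only on the fixed parameters $\rho,\bar\theta,\kappa,\omega$ introduced below.

## 2. Properties of the barrier function.

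Consider
$$\text{(P)}\qquad\min\{c^Tx:\ Ax=b,\ x\ge0\}$$
with $n\ge2$ variables. We assume that $A$ has full row rank and that the feasible set is bounded and contains a positive point. Let $x(\mu)$ be the feasible minimizer of $f(x,\mu)=c^Tx/\mu-\sum_i\ln x_i$. For positive $x,x'$,
$$f(x,\mu)-f(x',\mu)=\nabla f(x',\mu)^T(x-x')+\sum_i\psi(x_i/x_i').\tag{1}$$

LEMMA 2.1. *Let $x>0$ be feasible. Then $f(x,\mu)-f(x(\mu),\mu)=\sum_i\psi(x_i/x_i(\mu))$. Further, let $Ap=0$, let $\alpha^*$ minimize $f(x+\alpha p,\mu)$, and let $x^+=x+\alpha p$ with $0<\alpha\le\alpha^*$. Then*
$$f(x,\mu)-f(x^+,\mu)\ge\sum_i\psi(x_i/x_i^+),$$
*with equality for $\alpha=\alpha^*$.*

*Proof.* The gradient term in (1) vanishes for $x'=x(\mu)$. For $x'=x^+$ it is nonnegative by convexity, and it vanishes if $\alpha=\alpha^*$. □

LEMMA 2.2. $\sum_i|\ln x_i(\mu)-\ln x_i(\mu')|\le n|\ln(\mu/\mu')|$.

*Proof.* Let $x=x(\mu)$, let $s=\mu/x$ be the dual slack, and let a dot denote $d/d\mu$. Then $\dot x/x+\dot s/s=e/\mu$. The two terms are orthogonal, because $\dot x^T\dot s=0$ and $xs=\mu e$. Hence $\|\dot x/x\|_1\le\sqrt n\,\|\dot x/x\|\le n/\mu$. Now integrate. □

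## 3. The long-step algorithm with partial updating.

Given $x$, $\mu$, and a positive working vector $\tilde x$, the search direction $\tilde p$ is the unique vector with
$$A\tilde p=0,\qquad\mu\left(1/x-\tilde p/\tilde x^2\right)-c\in\operatorname{range}A^T.\tag{2}$$
Put $\tilde\delta=\|\tilde p/\tilde x\|$. Fix $\rho>1$ and $\bar\theta<1$. The algorithm of [6], run for $K$ reductions of $\mu$, reads as follows.

**Input:** $0<\theta\le\bar\theta$; $0\le\zeta\le\frac12$; $\mu=\mu_0$; a feasible $x=\tilde x=x^0>0$ with $\tilde\delta\le1/(2\rho)$.

**Repeat $K$ times** (outer iteration):

1. Set $\mu:=(1-\theta)\mu$.
2. While $\tilde\delta>1/(2\rho)$ (inner step):
   - let $\alpha>0$ minimize $f(x+\alpha\tilde p,\mu)$ subject to $x+\alpha\tilde p>0$ and $f(x,\mu)-f(x+\alpha\tilde p,\mu)\ge\zeta\alpha\tilde\delta^2$;
   - set $x:=x+\alpha\tilde p$;
   - for each $i$ with $\tilde x_i/x_i\notin(1/\rho,\rho)$, set $\tilde x_i:=x_i$ (an *update*).

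In [6], $\zeta$ is positive and the update bound is proportional to $1/\zeta$. We also allow $\zeta=0$, which is the plain exact linesearch.

LEMMA 3.1 ([6]). *Every inner step decreases $f$ by at least $1/(12\rho^4)$. The total decrease in an outer iteration is at most $\theta(\theta n+3\sqrt n)/(1-\theta)+\frac13$. At the end of an outer iteration, $f(x,\mu)-f(x(\mu),\mu)\le\frac13$.*

These statements come from the proof of Theorem 4.5, from Lemma 4.2, and from Lemma 2.5 of [6], respectively. They remain true for $\zeta=0$: the first holds a fortiori, and the other two do not involve the step rule.

## 4. An upper bound for the number of updates.

THEOREM 4.1. *Uniformly in $\zeta\in[0,\frac12]$, the algorithm makes $O(K(1+\theta^2n))$ inner steps, and the number $M$ of updates satisfies*
$$M=O\big(K(1+\theta n+\theta^3n^{3/2})\big).$$

*Proof.* Put $\Gamma=1+\theta^2n$. By Lemma 3.1, $f(x,\mu)-f(x(\mu),\mu)=O(\Gamma)$ throughout the run, and the bound on the inner steps follows.

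Let $\sigma=\ln\rho$. At each moment let $\ell_i$ be the point of $[\ln x_i-\sigma/4,\ \ln x_i+\sigma/4]$ nearest to $\ln x_i(\mu)$. It is a 1-Lipschitz function of each of $\ln x_i$ and $\ln x_i(\mu)$. Between two successive assignments to $\tilde x_i$, the value $\ln x_i$ changes by at least $\sigma$, so $\ell_i$ changes by at least $\sigma/2$. Therefore
$$M\le\frac2\sigma\sum\sum_i\min\{|\ell_i^+-\ell_i|,\sigma\},\tag{3}$$
where the outer sum runs over all reductions of $\mu$ and all inner steps.

By Lemma 2.2, a reduction of $\mu$ contributes $O(\theta n)$ to (3).

Consider an inner step $x\to x^+$ that decreases $f$ by $g$. It can change $\ell_i$ only if $\ln x_i$ or $\ln x_i^+$ differs from $\ln x_i(\mu)$ by more than $\sigma/4$. By the first part of Lemma 2.1, there are $O(\Gamma)$ such indices.

By convexity, the step lengths allowed by the safeguard form an interval with left endpoint $0$. So the step does not pass the minimizer on the line, and the second part of Lemma 2.1 applies. Since $\min\{|\ln u|,\sigma\}^2\le C\psi(u)$, we get
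$$\sum_i\min\{|\ln(x_i^+/x_i)|,\sigma\}^2\le Cg.$$
By the Cauchy–Schwarz inequality the step contributes $O(\sqrt{\Gamma g})$ to (3). This is $O(g\sqrt\Gamma)$, because $g\ge1/(12\rho^4)$. Hence the inner steps of one outer iteration contribute $O(\Gamma^{3/2})$. □

## 5. A family of trial sequences.

The lower bound will follow from the next theorem, whose proof is completed in §6.

THEOREM 5.1. *For $\kappa\ge1$ and $\omega>1$ there is a constant $C_0=C_0(\rho,\bar\theta,\kappa,\omega)$ with the following property. Let $0<\theta\le\bar\theta$, and let $K,D$ be integers with*
$$1\le K\le\kappa/\theta,\qquad C_0\le D\le\theta\sqrt n/C_0.$$
*Put $N=D^2$, and let $u^0,\dots,u^{KN}\in[1,\omega]^N$ satisfy $\|u^{l+1}-u^l\|\le1$.*

*Then there is a problem* (P) *with $n$ variables and real data on which the algorithm, started with $\mu_0=1$ and $x^0=x(1)$, behaves as follows for every $\zeta\in[0,\frac12]$. Each of the $K$ outer iterations has exactly $N$ inner steps and ends on the central path. The first $N$ coordinates of the $l$th iterate are $u^l$.*

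**Equations for a run.** Put $J=KN$. We call $0,\dots,J$ *times*, and step $l$ leads from time $l$ to time $l+1$. Multiples of $N$ are called *centers*, and $q$ always denotes a center. The parameter to be used in step $l$ is $\mu[l]=(1-\theta)^{1+\lfloor l/N\rfloor}$; in particular $\mu[-1]=1$. For $j<k$, the symbol $\sum_{l=k}^{j-1}$ means $-\sum_{l=j}^{k-1}$. A sum without an index runs over coordinates.

Let $x^0,\dots,x^J$ be positive vectors with $\Delta^k=x^{k+1}-x^k\ne0$. The update rule, started from $\tilde x^0=x^0$, determines working vectors $\tilde x^k\asymp x^k$. Define
$$E_k=\|\Delta^k/\tilde x^k\|^2,\qquad H_k=(\Delta^k)^T(1/x^k-1/x^{k+1}),\qquad\alpha_k=E_k/H_k,$$
$$g_k=\sum\psi(x^k/x^{k+1}),\qquad\beta_k=(\Delta^k)^T(1/x^{k+1}),\qquad s^k=\frac1{x^k}-\frac{\Delta^k}{\alpha_k(\tilde x^k)^2}.$$
For steps $k$ and centers $q$, define the functions of time
$$F_k(j)=\sum_{l=k}^{j-1}\Big((\Delta^l)^Ts^k-\frac{\mu[l]}{\mu[k]}\beta_l\Big),\qquad F_q^*(j)=\sum_{l=q}^{j-1}\Big((\Delta^l)^T\frac1{x^q}-\frac{\mu[l]}{\mu[q-1]}\beta_l\Big).$$

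LEMMA 5.2. *Suppose that all $F_k$ and $F_q^*$ vanish, and that $g_k\ge H_k/2$ and $\sqrt{E_k}>\alpha_k$ for all $k$. Let $A$ have full row rank and null space $V=\operatorname{span}\{\Delta^l\}$. Let $b=Ax^0$ and $c=1/x^0$. Then $x^q=x(\mu[q-1])$ for every center $q$, and $x^0,\dots,x^J$ is the run of the algorithm for every $\zeta\in[0,\frac12]$.*

*Proof.* Each of the vectors $\mu[k]s^k$ and $\mu[q-1]/x^q$, including $c$, has inner product $\mu[l]\beta_l$ with $\Delta^l$. So they all differ from $c$ by elements of $\operatorname{range}A^T$. This proves that $x^q$ is central. By (2), it also shows that $\tilde p=\Delta^k/\alpha_k$ at $(x^k,\tilde x^k,\mu[k])$. There $\tilde\delta=\sqrt{E_k}/\alpha_k>1$, so a step is taken.

Since $(\Delta^k)^T(c/\mu[k]-1/x^{k+1})=0$, the minimizer on the line is $x^{k+1}$. By Lemma 2.1 the decrease is $g_k\ge H_k/2=\alpha_k\tilde\delta^2/2$, so the safeguard accepts this point. □

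The identity
$$\beta_l=\sum\ln(x^{l+1}/x^l)-g_l\tag{4}$$
gives the decompositions
$$F_k=\Psi_k-T_k/\alpha_k+U_k,\qquad F_q^*=\Psi_q+U_q^*,\tag{5}$$
where
$$\Psi_k(j)=\sum\psi(x^j/x^k),\qquad T_k(j)=\sum\frac{\Delta^k(x^j-x^k)}{(\tilde x^k)^2},\qquad U_k(j)=\sum_{l=k}^{j-1}\Big(g_l+\Big(1-\frac{\mu[l]}{\mu[k]}\Big)\beta_l\Big),$$
and $U_q^*$ is $U_q$ with $\mu[q-1]$ in the denominator.

**A distance between times.** The steps will be long near the centers and short elsewhere. Let $\tau(l)$ be the distance from the integer $l$ to the nearest multiple of $N$, and put
$$\lambda_l=\max\{1,2^{-\tau(l)}D\},\qquad\langle j,k\rangle=\min\Big\{D,\sum_{l\in[j,k]}\lambda_l\Big\}+\frac{|j-k|}D.$$
Here $[j,k]$ is the closed integer interval between $j$ and $k$, in either order.

The quantity $\langle j,k\rangle$ satisfies the triangle inequality and grows with the interval. It is at least $\lambda_l+|j-k|/D$ for every $l\in[j,k]$, and it is $\asymp\lambda_k$ if $|j-k|\le4$. Moreover,
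$$\sum_i\langle i,k\rangle^{-2}\le C,\qquad\sum_{l\in[j,k]}\lambda_l^2\le C\min\{D,\langle j,k\rangle\}\,\langle j,k\rangle.\tag{6}$$
The first bound follows from $\lambda_l\ge1$. The second is clear if $\sum_{l\in[j,k]}\lambda_l\le D$. Otherwise its left side is $O(D^2+|j-k|)=O(D\langle j,k\rangle)$.

For a function $\phi$ of time, let
$$\|\phi\|_k=\frac{|\phi(k)|}{\lambda_k^2}+\max_{j,j'}\frac{|\phi(j)-\phi(j')|}{\langle j,j'\rangle(\langle j,k\rangle+\langle j',k\rangle)}.$$
We write $\phi=O_k(h)$ if $\|\phi\|_k=O(h)$. We have $|\phi(j)|\le2\|\phi\|_k\langle j,k\rangle^2$ and $\langle\cdot,k\rangle^2=O_k(1)$. The following rules will be used.

- **(N1)** If $\phi=O_k(h)$, this remains true when its values at times within 3 of $k$ are replaced by numbers of size $O(h\lambda_k^2)$.
- **(N2)** Let $\phi(j)=\sum_{l=k}^{j-1}\phi_l$. If $|\phi_l|\le h\lambda_l^2$ for all $l$, then $\phi=O_k(h)$.
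- **(N3)** The same conclusion holds if $\phi_l=0$ for $\tau(l)>2$ and $|\phi_l|\le hD^2(1+|l-k|/N)$ for all $l$.

Rule (N1) follows from the definition and (N2) from (6). In (N3) there are $O(\langle j,j'\rangle/D)$ nonzero terms between $j$ and $j'$. Each is at most $4hD\langle l,k\rangle\le4hD(\langle j,k\rangle+\langle j',k\rangle)$.

For a center $q$, put $B_q(j)=D^2\sum_{l=q}^{j-1}\pi_{ql}$, where
$$\pi_{ql}=\begin{cases}-1&\text{if }l+1\text{ is a center},\\ 2(1-\mu[l]/\mu[q-1])/\theta&\text{if }l-2\text{ is a center},\\ 0&\text{otherwise.}\end{cases}$$
Since $K\le\kappa/\theta$, we have $|1-(1-\theta)^a|\asymp\theta|a|$ for integers $|a|\le K$. All terms with $l<q$ are nonpositive. For $l\ge q$, each term $-1$ is preceded in the same outer iteration by a term that is at least 2. As $\langle j,q\rangle=D(1+|j-q|/N)$, these observations and (N3) give
$$B_q=O_q(1),\qquad B_q(q-1)=D^2\ \ (q>0),\qquad B_q(j)\asymp\langle j,q\rangle^2\ \text{ for }j\notin[q,q+2].\tag{7}$$

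**Keeping the update times fixed.** The update rule is discontinuous, which obstructs a fixed-point argument. The next lemma avoids this by spreading a perturbation over three coordinates.

LEMMA 5.3. *Let $h$ be a positive monotone sequence with $h(j+1)\asymp h(j)$, on an interval of times that starts at $j_0$. Let $B\asymp h$. There is a constant $\varepsilon_0>0$ such that to each $v$ with $|v|\le\varepsilon_0h$ one can assign, affinely in $v$, sequences $\xi_1,\xi_2,\xi_3\asymp h$ with mean $B+v$ and*
$$|\xi_r(j)-\xi_r(j')|\le C\big(|h(j)-h(j')|+|B(j)-B(j')|+|v(j)-v(j')|\big).$$
*If the working value of $\xi_r$ is exact at $j_0$, its update times do not depend on $v$.*

*Proof.* Cut the interval into blocks $0,1,2,\dots$ with shared endpoints, ending each block as soon as $\ln h$ has changed by at least 1. An incomplete remainder may be left.

We define two sequences $a_1,a_2$, both starting at $h(j_0)$. The blocks numbered $0\bmod4$ belong to $a_1$, and those numbered $2\bmod4$ belong to $a_2$. Outside its own blocks, $a_r$ is constant. On one of its own blocks, first let $\ln a_r$ be the affine function of $\ln h$ that leads from its current value to the value of $\ln h$ at the end of the block. Then freeze $a_r$ from its last update in the block onward, or throughout the block if there is no update.

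Thus $a_r$ equals its working value at both ends of the block, and it ends within a factor $\rho$ of $h$. It follows that $a_r\asymp h$ and $|a_r(j)-a_r(j')|\le C|h(j)-h(j')|$. Multiply both sequences by a small constant, so that $a_1+a_2\le B$.

Let $\chi_1$ start at 0. On blocks numbered $0,1,2,3\bmod4$, let it respectively equal 0, rise to 1, equal 1, and fall to 0, affinely in $\ln h$. Keep it constant on the remainder, and let $\chi_2=1-\chi_1$. With $\eta=1+v(j_0)/B(j_0)$ and $R=B+v-\eta B$, put
$$\xi_r=\eta a_r+3\chi_rR\quad(r=1,2),\qquad\xi_3=\eta(3B-a_1-a_2).$$
The stated bounds follow from $|R|\le C\varepsilon_0h$ and $|\chi_r(j)-\chi_r(j')|\le|\ln(h(j)/h(j'))|$.

For $r=1,2$ we have $\xi_r=\eta a_r$ at $j_0$ and on the blocks of $a_r$. Elsewhere $a_r$ is constant and $\xi_r/(\eta a_r)\in(1/\rho,\rho)$, provided $\varepsilon_0$ is small. So $\xi_r$ is updated exactly when $a_r$ is. Finally, $\xi_3$ is a multiple of a fixed sequence. □

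**The unknowns.** Let $t$ be a large constant, to be fixed last. No implied constant below depends on $t$. We take $C_0=2t^{18}$ and $\varepsilon=\varepsilon_0/4$. The unknowns range over the following compact convex set $\mathcal U$:

- functions $v_k$ $(0\le k<J)$ with $\|v_k\|_k\le\varepsilon$ that vanish on $[k-1,k+1]$;
- functions $v_q^*$ $(0\le q\le J)$ with $\|v_q^*\|_q\le\varepsilon$ that vanish on $[q-1,q+2]$;
- numbers $\gamma_2,\dots,\gamma_J$ of modulus at most $t^{-3}$;
- numbers $y_q,y_{q+1}$ $(q<J)$ of modulus at most $t^{33/2}D^2$.

We also set $v_J=0$, $\gamma_0=\gamma_1=0$, $y_{q+2}=12t^{17}D^2$, and $y_l=0$ for all other $l$. Put
$$G_k=\begin{cases}2t^{17}D^2&\text{if }k+1\text{ is a center},\\ t^{16}\langle k,k+2\rangle^2&\text{otherwise.}\end{cases}$$

**The walls.** A *wall* is a group of three coordinates that become small around one time $i$, its index. Its *level* is the mean of the three coordinates, and the same letter denotes a wall and its level. There are walls $W_i$ for $0\le i\le J+1$, walls $P_i$ for the noncentral times $i$, and walls $Z_i^\pm$ for the centers $i$. Their levels are as follows.

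| wall | time $i-1$ | time $i$ | time $i+1$ | time $i+2$ | regular times $j$ |
|---|---|---|---|---|---|
| $P_i$ | $t^6$ | $1$ | $t^6\lambda_i^2$ | regular | $t^{18}(\langle j,i\rangle^2+v_i(j))$ |
| $W_i$, $i$ not a center | $1$ | $1+\gamma_i$ | $G_i/t^2$ | regular | $t^{16}\langle j,i\rangle^2$ |
| $W_i$, $i$ a center | $1$ | $1+\gamma_i$ | $1+\gamma_i$ | $t^{12}D^2$ | $t^{16}\langle j,i\rangle^2$ |
| $Z_i^\pm$ | regular | $1$ | $1\pm\frac12$ | $t^{12}(D^2\pm v_i(i+2))$ | $t^{17}(B_i+v_i^*\pm v_i)(j)$ |

All times outside $[i-1,i+2]$ are regular, and entries for times outside $[0,J]$ are ignored. The walls $P_k$ and $W_k$ will dominate $F_k$ with opposite signs, leaving $v_k$ to absorb the other terms. The walls $Z_q^\pm$ play this role for the two equations at a center.

The three coordinates of $W_i$ are always equal. Those of the other walls are equal at irregular times. On each of their two intervals of regular times they are given by Lemma 5.3 with $h=\langle\cdot,i\rangle^2$.

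Let $\Lambda\in\{t^{16},t^{17},t^{18}\}$ be the factor in the last column. For a coordinate $x$ of a wall with index $i$, write $d=\langle j,j'\rangle$, $m=\langle j,i\rangle$, and $m'=\langle j',i\rangle$. Then
$$\tfrac12\le x^j\le C\Lambda m^2,\qquad|x^j-x^{j'}|\le C\Lambda d(m+m'),\qquad x^j\asymp\Lambda m^2\ \text{ if }j\text{ is regular}.\tag{8}$$
For $j,j'$ in the same regular interval, the middle bound follows from Lemma 5.3 and (7). Otherwise $m+m'=O(d)$, and it follows from the first bound.

Call the wall *near* $k$ if $|i-k|\le3$, and *far* from $k$ otherwise. Only $O(1)$ walls are near $k$, and their coordinates are $O_k(\Lambda)$. From (8),
$$|\ln(x^j/x^{j'})|\le\begin{cases}Cd(1/m+1/m')&\text{if }j,j'\text{ are both regular},\\ Ctd&\text{always.}\end{cases}\tag{9}$$

In step $k$, the table gives the following large changes, for those walls that exist:

- $W_{k+2}$ falls by the factor $t^{16}\langle k,k+2\rangle^2$.
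- The coordinates of each of $Z_{k+1}^\pm$ fall by factors $\asymp t^{17}D^2$, with mean exactly $t^{17}D^2$.
- If $k$ is not a center, $W_k$ rises by the factor $G_k/(t^2(1+\gamma_k))$.
- $P_{k+2}$ and $P_{k+1}$ fall by factors $\asymp t^{12}\lambda_k^2$ and $t^6$. The walls $P_k$ and $P_{k-1}$ rise by factors $t^6\lambda_k^2$ and $\asymp t^{12}$.
- If $k-1$ is not a center, $W_{k-1}$ rises by a factor between $t/C$ and $Ct^2$.
- $W_q$ and $Z_q^\pm$ rise by factors $\asymp t^{12}D^2$ if $k=q+1$, and by factors between $t^4/C$ and $Ct^5$ if $k=q+2$.

All other ratios are $\asymp1$. For large $t$, each listed change causes an update, whereas a change by $\gamma_i$ does not. Together with Lemma 5.3, this shows that the update times of the walls are the same throughout $\mathcal U$. A wall with index $i$ has working value 1 at time $i$, and $W_i$ also has working value 1 at time $i-1$.

**The remaining coordinates.** The first $N$ coordinates of $x^j$ are $u^j$. One *closing* coordinate equals $1-\Sigma^j/\Sigma$, where $\Sigma^j$ is the sum of the entries of $u^j$ and of all wall coordinates. The number $\Sigma$ is so large that, throughout $\mathcal U$, this coordinate exceeds $\max\{\frac12,1/\rho\}$. It is therefore never updated.

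So far there are $n_1=O(KD^2)=O(D^2/\theta)$ coordinates, and $n_1\le n/2$ for large $t$. The other $n_0=n-n_1$ coordinates share one value $z^j$. Note that $\theta\sqrt{n_0}\ge t^{18}D$. We put $z^0=1$ and determine $z^{l+1}$ from the requirement
$$\beta_l=-y_l/\theta.\tag{10}$$

LEMMA 5.4. *For large $t$, (10) defines $z^j=1+O(t^{-18})$, and $z^N=1+O(\theta t^{-18})$. The vector $w$ of all coordinates outside the walls satisfies $w^j\asymp e$ and $\|w^j-w^{j'}\|\le C\langle j,j'\rangle$.*

*Proof.* Let $\beta_l',g_l'$ be the contributions of the first $n_1$ coordinates to $\beta_l,g_l$. Equation (10) says that $1-z^l/z^{l+1}=r_l$, where $r_l=-(y_l/\theta+\beta_l')/n_0$.

Let $d=\langle j,j'\rangle$. We have $\|u^j-u^{j'}\|\le\min\{|j-j'|,\omega D\}\le Cd$. By (6) and (9), the first $n_1$ coordinates satisfy $\sum\ln^2(x^j/x^{j'})\le Ct^2d^2$. The list of changes, with (6) and (9), gives $g_l'=O(t^{17}\lambda_l^2)$. Between $j$ and $j'$ only $O(d/D)$ of the $y_l$ are nonzero. Hence (4) and (6) yield
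$$n_0\Big|\sum_{l=j}^{j'-1}r_l\Big|\le C\big(t\sqrt{n_1}+t^{17}D+t^{17}D/\theta\big)d\le\sqrt{n_0}\,d.$$
In particular $r_l=O(\lambda_l/\sqrt{n_0})$ is small, so $z$ is well defined. By (6), the sum of $r_l^2$ over the same steps is $O(Dd/n_0)$. Therefore
$$\sqrt{n_0}\,|\ln(z^j/z^{j'})|\le Cd.$$
The assertions follow, since $d=O(D/\theta)$ always and $\langle0,N\rangle=2D$. □

Thus $z$ is never updated. All the vectors $x^j$ and $\tilde x^j$ are therefore continuous functions on $\mathcal U$.

## 6. Sharpness of the upper bound.

The estimates in the next two lemmas are uniform on $\mathcal U$.

LEMMA 6.1. *Both $H_k$ and $g_k$ equal $3G_k(1+O(1/t))$. If $k$ is not a center, then $\alpha_k=t^{-4}G_k(1+O(1/t))$. If $k$ is a center, then $\alpha_k=O(t^{-16})$. For large $t$, the two inequalities required in Lemma 5.2 hold.*

*Proof.* A coordinate with ratio $r=x^{k+1}/x^k$ contributes $r+1/r-2$ to $H_k$, $\psi(1/r)$ to $g_k$, and an amount $\asymp(r-1)^2$ to $E_k$. By (6), (9), and Lemma 5.4, the far walls and $w$ contribute $O(\lambda_k^2)$ to each of these sums.

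In the list of changes, the dominant fall is that of $Z_{k+1}^\pm$ if $k+1$ is a center, and that of $W_{k+2}$ otherwise. This gives the formulas for $H_k$ and $g_k$.

If $k$ is not a center, the rise of $W_k$ dominates $E_k$, since all other rises are $O(t^{12}\lambda_k^2)$. So $E_k=3t^{-4}G_k^2(1+O(1/t))$, and $\sqrt{E_k}/\alpha_k\asymp t^2$.

If $k$ is a center, all rises are $O(t^{12})$, so $E_k=O(t^{24}+D^2)=O(D^2)$. Also $E_k\ge\frac32$, because of $Z_k^\pm$. The remaining claims follow from $G_k\asymp t^{16}D^2$. □

We have $|1-\mu[l]/\mu[k]|\le C\theta(1+|l-k|/N)$, and likewise with $\mu[k-1]$ in the denominator. Hence Lemma 6.1, (10), (N2), and (N3) give
$$U_k=O_k(t^{17}),\qquad U_q^*=-6t^{17}B_q+O_q(t^{33/2}).\tag{11}$$
In the second formula, $B_q$ accounts for the terms $y_l=12t^{17}D^2$ and for the main part $6t^{17}D^2$ of $g_l$ when $l+1$ is a center.

LEMMA 6.2. *With sums taken over the coordinates of the walls near $k$,*
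$$\Psi_k(j)=\sum_{\rm near}\frac{x^j-x^k}{x^k}+O_k(t),\qquad T_k(j)=\sum_{\rm near}\frac{\Delta^k(x^j-x^k)}{(\tilde x^k)^2}+O_k(1).$$

*Proof.* The remainders vanish at $k$. Fix $j,j'$, and put $d=\langle j,j'\rangle$ and $Q=\langle j,k\rangle+\langle j',k\rangle$. We must show that between $j$ and $j'$ the remainders change by $O(tdQ)$ and $O(dQ)$, respectively.

By Lemma 5.4, the gradient of $\sum\psi(w/w^k)$ has norm $O(Q)$ on the segment from $w^j$ to $w^{j'}$. Also $\|w^{k+1}-w^k\|=O(\lambda_k)=O(Q)$. So $w$ contributes $O(dQ)$ to both changes.

Now take a wall coordinate with index $i$. Let $m,m'$ be as in (8), and let $m_0=\langle k,i\rangle$. Then $m+m'\le Q+2m_0$ and $\lambda_k\le\min\{m_0,Q\}$. If the wall is far from $k$, its term in $T_k$ changes by at most
$$C\lambda_km_0^{-3}\,d(m+m')\le CdQ\,m_0^{-2}.$$
Summing by (6) proves the second formula.

For the first formula there are three cases.

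*The wall is near $k$.* Its remainder is $-\ln(x^j/x^k)$, which changes by $O(td)$ according to (9).

*The wall is far from $k$ but near $j$ or $j'$.* Its term changes by at most $|x^j-x^{j'}|/x^k+Ctd=O(tdQ)$. This case and the previous one concern only $O(1)$ walls.

*The wall is far from $k$, $j$, and $j'$.* Put $\nu=\sqrt{x/\Lambda}$. By (8), $|\nu^j-\nu^{j'}|\le Cd$, and $|\nu-\nu^k|\le CQ$ for $\nu$ between $\nu^j$ and $\nu^{j'}$. For such $\nu$,
$$\Big|\frac{\partial}{\partial\nu}\psi\Big(\frac{\nu^2}{(\nu^k)^2}\Big)\Big|=\frac{2|\nu-\nu^k|(\nu+\nu^k)}{\nu(\nu^k)^2}\le CQ\big(m_0^{-2}+m^{-2}+m'^{-2}\big).$$
By (6), these walls contribute $O(dQ)$ in total. □

*Proof of Theorem 5.1.* We pair each unknown with an equation of the form
$$\text{coefficient}\times\text{unknown}+\text{remainder}=0.$$
Replacing each unknown by $-\text{remainder}/\text{coefficient}$, and keeping the prescribed zeros, defines a continuous map on $\mathcal U$. We show that for large $t$ it maps $\mathcal U$ into itself.

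(a) *The function $v_k$, for $k$ not a center.* By Lemma 6.1, $s^k=1+O(t^{-6})$ on $P_k$ and $s^k=-t^2+O(t)$ on $W_k$. Every other coordinate near $k$ has $|\Delta^k|/x^k\le Ct^{12}\lambda_k^2\le C\alpha_k$. For such a coordinate, $\Lambda|s^k|\le C\Lambda/x^k\le Ct^{17}$. Hence (5), (11), and Lemma 6.2 give
$$F_k=3(P_k-t^2W_k)+O_k(t^{17}).$$
For $|j-k|\ge2$ the first term is $3t^{18}v_k(j)$, and we pair $v_k(j)$ with the equation $F_k(j)=0$. By (N1), the new $v_k$ is $O_k(1/t)$.

(b) *The function $v_q^*$.* Apart from $Z_q^\pm$, the walls near $q$ have $\Lambda/x^q\le Ct^{16}$. So
$$F_q^*=3(Z_q^++Z_q^-)-6t^{17}B_q+O_q(t^{33/2}).$$
For $j\notin[q-1,q+2]$ the explicit terms equal $6t^{17}v_q^*(j)$, and we pair $v_q^*(j)$ with $F_q^*(j)=0$. The new $v_q^*$ is $O_q(t^{-1/2})$.

(c) *The numbers $y_l$, for $l=q,q+1$.* We use the equation $F_q^*(l+1)=F_q^*(l)$. By (5) and (10) it reads
$$y_l=\Psi_q(l+1)-\Psi_q(l)+g_l.$$
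At times $q,q+1,q+2$ the levels of $Z_q^\pm$ are $O(t^{12}D^2)$. By Lemmas 6.1 and 6.2, the new $y_l$ is therefore $O(t^{16}D^2)$.

(d) *The function $v_q$, for $q<J$.* Put $S_q=\alpha_q(F_q^*-F_q)$. By (5), (11), and Lemma 6.1,
$$S_q=T_q+\alpha_q(U_q^*-U_q)=T_q+O_q(t).$$
The multiplier $\Delta^q/(\tilde x^q)^2$ is $\pm\frac12$ on $Z_q^\pm$, zero on $W_q$, $\gamma_{q+1}$ on $W_{q+1}$, and $O(t^{-6})$ on $P_{q+1}$. On the other near walls, its product with $\Lambda$ is $O(t^{24}/D^2)=O(1)$. Thus
$$S_q=\tfrac32(Z_q^+-Z_q^-)+O_q(t^{13}).$$
We pair $v_q(j)$ with $S_q(j)=0$ for $|j-q|\ge2$. Except at $j=q+2$, the first term is $3t^{17}v_q(j)$.

At time $q+2$ the levels of $W_{q+1}$ and $P_{q+1}$ are only $O(t^{14}D^2)$ and $O(t^6D^2)$. The same multipliers then give
$$S_q(q+2)=3t^{12}v_q(q+2)+O(t^{11}D^2).$$
By (N1), the new $v_q$ is $O_q(1/t)$.

(e) *The number $\gamma_{k+1}$, for $1\le k<J$.* We use the equation $T_k(k-1)=0$. The wall $W_{k+1}$ contributes
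$$3\big(t^{16}\langle k-1,k+1\rangle^2-1\big)\gamma_{k+1}.$$
If $k$ is a center, the contributions of $Z_k^+$ and $Z_k^-$ cancel, because their levels agree at time $k-1$.

Any other coordinate contributes at most $C|x^{k-1}/x^k-1|\,|x^{k+1}/x^k-1|$. For $W_k$ this is at most $Ct^{-5}G_k=O(t^{12}\lambda_k^2)$. For the other near walls the list of changes gives the same bound. The far walls and $w$ contribute $O(\lambda_k^2)$ in total. So the new $\gamma_{k+1}$ is $O(t^{-4})$.

Fix $t$ so large that all these bounds lie within those defining $\mathcal U$. Brouwer's theorem gives a fixed point, at which all the paired equations hold.

We check the equations that were not paired. By definition,
$$F_k(k)=F_k(k+1)=0,\qquad F_q^*(q)=F_q^*(q-1)=0.$$
Moreover $F_k(k-1)=-T_k(k-1)/\alpha_k$, because either $\mu[k-1]=\mu[k]$, or $k$ is a center and $\beta_{k-1}=0$. Now (b) and (c) give $F_q^*\equiv0$, and then (a), (d), and (e) give $F_k\equiv0$ for every $k$. By Lemmas 5.2 and 6.1, the sequence is the required run.

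It remains to show that the feasible set is bounded. Let $p\in V$ with $p\ge0$. By the definition of the closing coordinate, a positive combination of the first $n_1$ coordinates vanishes on $V$. So $p$ is supported on the last $n_0$ coordinates, where its entries are equal. Also $p$ is orthogonal to $(1-\theta)/x^N-1/x^0$. The last $n_0$ entries of that vector equal $(1-\theta)/z^N-1$, which is nonzero by Lemma 5.4. Hence $p=0$. □

COROLLARY 6.3. *Fix $\rho>1$, $\bar\theta<1$, and $\kappa\ge\ln(6\rho)$. Let $n^{-1/2}\le\theta\le\bar\theta$ and $0\le\zeta\le\frac12$.*

- *Over all problems* (P) *with $n$ variables and real data, and all admissible starting points, the worst-case number of updates in the first $\lceil\kappa/\theta\rceil$ outer iterations is $\Theta(n+\theta^2n^{3/2})$. It is $O(n)$ if and only if $\theta=O(n^{-1/4})$.*
- *For integer data of length $L$ and $\mu_0\le2^L$, the algorithm reaches duality gap $2^{-L}$ in $O((n^3+\theta^2n^{3.5})L)$ arithmetic operations. For $\theta=O(n^{-1/4})$ this is $O(n^3L)$.*

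*Proof.* The upper bound in the first statement is Theorem 4.1. The second statement also follows from that theorem, because $O(L/\theta)$ outer iterations suffice and each inner step or update costs $O(n^2)$ operations [6, §4]. It remains to prove the lower bound. Let $K=\lceil\kappa/\theta\rceil$.

For the term $n$, minimize $x_1+\dots+x_{n-1}$ subject to $e^Tx=1$ and $x\ge0$, starting at $x(\mu_0)$ with $\mu_0=1/(2n)$. For $i<n$ we have $1/x_i(\mu)=1/\mu+1/x_n(\mu)$, so $\mu/2\le x_i(\mu)\le\mu$ when $\mu\le\mu_0$. By Lemmas 2.1 and 3.1, the final iterate satisfies
$$x_i\le3\mu\le3\mu_0\exp(-\kappa)\le x_i^0/\rho.$$
Each of these $n-1$ coordinates has therefore been updated.

For the term $\theta^2n^{3/2}$, apply Theorem 5.1 with $\kappa+1$ in place of $\kappa$ and with an integer $\omega>\rho^2$. Take $D=\lfloor\theta\sqrt n/C_0\rfloor$. We may assume that $D\ge\max\{C_0,\omega\}$, since otherwise $\theta^2n^{3/2}=O(\sqrt n)$.

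Let each of the $D^2$ coordinates of $u$ move back and forth between 1 and $\omega$ in steps of size $1/D$. Then $\|u^{l+1}-u^l\|=1$. No working value lies within a factor $\rho$ of both 1 and $\omega$, so each coordinate is updated in each sweep. The number of updates is at least
$$D^2\Big\lfloor\frac{KD}{\omega-1}\Big\rfloor=\Omega(KD^3)=\Omega(\theta^2n^{3/2}).\qquad\square$$
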